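# Hierarchical Convex Optimization in Hilbert Spaces by the Hybrid Steepest Descent Method — The Exact Step Size Threshold and Last-Iterate Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamada and Yamagishi minimize a smooth convex function over the solution set of a nonsmooth composite problem by combining the hybrid steepest descent method with proximal splitting operators. Without strong convexity, their theorems require finite dimension, a bounded fixed point set, and step sizes $(\lambda_n)\in\ell^2_+\setminus\ell^1_+$. We analyze the same algorithms in arbitrary Hilbert spaces, replacing the first two requirements by joint coercivity of the two cost functions. If $(\lambda_n)$ is a convex null sequence with $\sqrt n\,\lambda_n\to\infty$, then the second stage cost converges to its optimal value and every weak cluster point is a solution. Both stages admit last-iterate rates, without any error bound or Attouch–Czarnecki condition. For the Douglas–Rachford algorithm of Type-I, we show that this step size condition is also necessary. In particular, every nonincreasing square-summable choice fails on some infinite dimensional instance.

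## 1 Introduction

Many tasks in inverse problems and data science take the form

$$\text{minimize }\ \Phi(x):=f(x)+g(Ax)\quad\text{over }x\in\mathcal X,\tag{1}$$

where $\mathcal X,\mathcal K$ are real Hilbert spaces, $f\in\Gamma_0(\mathcal X)$ and $g\in\Gamma_0(\mathcal K)$ are proper lower semicontinuous convex functions, and $A:\mathcal X\to\mathcal K$ is bounded and linear. When (1) has many solutions, a second convex criterion $\Psi$ can select among them:

$$\text{find }x^\star\in\Omega:=\operatorname*{argmin}_{x\in\mathcal S_p}\Psi(x),\qquad \mathcal S_p:=\operatorname{argmin}\Phi .\tag{2}$$

We write $\Phi_\star$ and $\Psi_\star$ for the optimal values of (1) and (2).

Yamada and Yamagishi [17] express $\mathcal S_p$ as a linear image of the fixed point set of a Douglas–Rachford splitting (DRS) operator or a linearized augmented Lagrangian (LAL) operator. They then apply the hybrid steepest descent method (HSDM). For strongly convex costs, the HSDM converges in every Hilbert space [16]. For merely convex costs, [17] relies on the finite dimensional theory of Ogura and Yamada [11, 12].

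Beyond finite dimension, the closest results known to us are of three kinds.

**(a) Conditions on the generated sequence.** Hierarchical optimality of cluster points follows if successive differences are assumed negligible relative to the step size, as in Moudafi [10].

**(b) Averaged iterates.** Cortild, Marschner and Staudigl [8] obtain rates for weighted averages in a double-loop method. Boţ, Chenchene and Hulett [6] obtain a second stage rate, and optimality of weak cluster points, for an ergodic sequence built from an accelerated method.

**(c) Last iterates under a geometric condition.** Boţ, Chenchene and Hulett [5, 6] prove weak convergence and last-iterate rates under a summability condition of Attouch–Czarnecki type [1]; see also [4]. This condition ties the step sizes to the growth of the first stage problem around its solution set.

The aim of this paper is to establish hierarchical optimality of the unaveraged iterates of [17] without any of these devices, and to determine which step sizes permit it. For $\lambda_n=\lambda_0(n+1)^{-\gamma}$ and jointly coercive $\Phi,\Psi$, the answer is as follows.

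- If $0<\gamma<1/2$, the algorithms succeed in every Hilbert space. The first stage error is $O(n^{-\gamma})$, and $\Psi(x_n)-\Psi_\star\le O(n^{-\gamma}+n^{\gamma-1/2})$.
- If $1/4<\gamma<1/2$, the latter bound cannot be improved to $o(n^{\gamma-1/2})$.
- If $\gamma\ge1/2$, a weak cluster point can lie outside $\Omega$, even when every assumption of [17] on the problem holds except finite dimensionality.

Section 2 collects known facts and describes the algorithms. Section 3 states the results, and Section 4 applies them to the support vector machine. Section 5 records their limits. The proofs are in the appendices.

## 2 Preliminary

### 2.1 Selected Elements of Convex Analysis and Fixed Point Theory

For a closed convex set $C$, we denote by $\iota_C$, $P_C$ and $d_C$ its indicator function, projection and distance function. For a convex set $C$, the relation $0\in\operatorname{sri}C$ means that $\operatorname{cone}C:=\bigcup_{t>0}tC$ is a closed subspace. The proximity operator is $\operatorname{prox}_F(u):=\operatorname{argmin}_w\big(F(w)+\frac12\|w-u\|^2\big)$.

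An operator $T$ is *$\alpha$-averaged* if $T=(1-\alpha)\mathrm I+\alpha N$ with $N$ nonexpansive. Throughout, $\alpha\in(0,1)$ and $\beta:=(1-\alpha)/\alpha$.

**Fact 1** (see [3, Chapters 4 and 18]).

(a) If $T$ is $\alpha$-averaged, then
$$\|Tz-Tz'\|^2\le\|z-z'\|^2-\beta\|(z-Tz)-(z'-Tz')\|^2 .$$
Moreover, $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$ imply $z\in\operatorname{Fix}T$.

(b) If $\Theta$ is convex with $L$-Lipschitzian gradient, then
$$\tfrac1{2L}\|\nabla\Theta(z)-\nabla\Theta(z')\|^2\le\Theta(z)-\Theta(z')-\langle\nabla\Theta(z'),z-z'\rangle .$$
Hence $\langle\nabla\Theta(z)-\nabla\Theta(z'),z-z'\rangle\ge\frac1L\|\nabla\Theta(z)-\nabla\Theta(z')\|^2$, and $\mathrm I-\lambda\nabla\Theta$ is nonexpansive for $0\le\lambda\le2/L$.

**Fact 2** (Robinson–Ursescu [13, 15]). Let $\mathcal L$ be a bounded linear operator between Hilbert spaces, let $C$ be closed and convex, and let $u\in C\cap\ker\mathcal L$. If $\operatorname{cone}(\mathcal LC)$ is a closed subspace, then $\mathcal L(C\cap\overline B(u,1))$ is a neighborhood of $0$ in that subspace.

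### 2.2 Proximal Splitting Operators and Their Fixed Point Characterizations

We keep the standing assumptions of [17].

**(A1)** $\mathcal S_p\ne\varnothing$ and $0\in\operatorname{sri}(\operatorname{dom}g-A\operatorname{dom}f)$.

**(A2)** $\Psi:\mathcal X\to\mathbb R$ is convex and differentiable, with Lipschitzian gradient.

Each of the following three operators $N:\mathcal H\to\mathcal H$ comes from rewriting (1) as the minimization of a function $F$ over a closed subspace $V$ of a product space $\mathcal W$. The map $\mathcal Q:\mathcal W\to\mathcal X$ extracts the first component.

**(DRS Operator of Type-I)** Let $\mathcal W:=\mathcal X\times\mathcal K$, $F(x,y):=f(x)+g(y)$, $\check A(x,y):=Ax-y$ and $V:=\ker\check A$. On $\mathcal H:=\mathcal W$ put

$$w(z):=\operatorname{prox}_F(2P_Vz-z),\qquad Nz:=2w(z)-(2P_Vz-z),\qquad\Xi:=\mathcal QP_V.\tag{3}$$

**(DRS Operator of Type-II)** Suppose that $\mathcal K=\mathbb R^m$, $g=\bigoplus_ig_i$ and $A=(A_1,\dots,A_m)$ with $A_i\neq0$. Use (3) with $\mathcal W:=\mathcal X^{m+1}$, its diagonal subspace $V$, and
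$$F(x^{(1)},\dots,x^{(m+1)}):=\sum_{i=1}^mg_i(A_ix^{(i)})+f(x^{(m+1)}).$$

**(LAL Operator)** Take $\mathcal W,F,V$ as in Type-I, and let $B:=\mathfrak u\check A$ with $\mathfrak u>0$ and $\|B\|\le1$. For $z=(a,\xi)\in\mathcal H:=\mathcal W\times\mathcal K$ put

$$w(z):=\operatorname{prox}_F(a-B^*Ba+B^*\xi),\qquad Nz:=(w(z),\,\xi-Bw(z)),\qquad\Xi z:=\mathcal Qa.\tag{4}$$

**Fact 3** ([17, Sections 2.3, 3.1 and 3.2]). Under (A1), each of these operators is nonexpansive and satisfies $\Xi(\operatorname{Fix}N)=\mathcal S_p$.

### 2.3 Hybrid Steepest Descent Method

The HSDM for minimizing $\Theta$ over $\operatorname{Fix}T$ is

$$z_{n+1}=Tz_n-\lambda_n\nabla\Theta(Tz_n).\tag{5}$$

Up to indexing, the algorithms of [17] are (5) with

$$T:=(1-\alpha)\mathrm I+\alpha N,\qquad\Theta:=\Psi\circ\Xi,\qquad x_n:=\Xi Tz_n.\tag{6}$$

[Note: For the LAL operator, [17] outputs $\Xi z_{n+1}=x_n-\lambda_n\nabla\Psi(x_n)$. This difference of order $\lambda_n$ affects none of the statements below.]

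**Fact 4** ([17, Sections 3.1 and 3.2]). Assume (A1), (A2) and $\Omega\ne\varnothing$. If $\dim(\mathcal X\times\mathcal K)<\infty$, $\operatorname{Fix}N$ is bounded, and $(\lambda_n)\in\ell^2_+\setminus\ell^1_+$, then $d_\Omega(x_n)\to0$.

We call $(\lambda_n)$ a *convex null sequence* if $\lambda_n>0$, $\lambda_n\to0$, and $\lambda_n-\lambda_{n+1}$ is nonincreasing. Such a sequence is itself nonincreasing. Every sequence $\lambda_0(n+1)^{-\gamma}$ with $\lambda_0,\gamma>0$ is an example.

## 3 Hierarchical Convex Optimization in Hilbert Spaces

### 3.1 Last-Iterate Estimates for Averaged Operators

**Theorem 5 (HSDM with an Averaged Operator).** Let $T$ be $\alpha$-averaged on a real Hilbert space $\mathcal H$, and let $\Theta$ be convex with $L$-Lipschitzian gradient. Suppose that $\Omega_T:=\operatorname{argmin}_{\operatorname{Fix}T}\Theta$ contains a point $p$, and put $\Theta_\star:=\Theta(p)$. Let $(z_n)$ be generated by (5) with $0\le\lambda_n\to0$.

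(a) The sequence $(z_n)$ is bounded under the following condition.

> **(H)** There is $R_0$ such that every bounded sequence $(u_k)$ with $u_k-Tu_k\to0$ and $\limsup\Theta(u_k)\le\Theta_\star$ satisfies $\limsup\|u_k\|\le R_0$.

In (b)–(d), suppose only that $(z_n)$ is bounded. Put $D:=\operatorname{diam}\{p,z_0,z_1,\dots\}$ and $G:=\sup_n\|\nabla\Theta(Tz_n)\|$.

(b) We have $z_n-Tz_n\to0$. More precisely, for $0\le j\le n$,
$$\|z_n-Tz_n\|\le\frac D{\sqrt{\beta(j+1)}}+2G\sum_{i=n-j}^{n-1}\lambda_i.\tag{7}$$

(c) If $\dim\mathcal H<\infty$ and $\sum_n\lambda_n=\infty$, then $d_{\Omega_T}(z_n)\to0$.

(d) Let $(\lambda_n)$ be a convex null sequence with $\lambda_0\le1/(2L)$, and put $C_0^2:=\frac{12D^2}{1-\alpha}+8GD\lambda_0+16G^2\lambda_0^2$. Then, for all $n$,
$$\|z_{n+1}-z_n\|\le\frac{C_0}{\sqrt{n+1}},\qquad\|z_n-Tz_n\|\le\frac{C_0}{\sqrt{n+1}}+G\lambda_n,\tag{8}$$
$$\Theta(Tz_n)-\Theta_\star\le\frac{C_0D}{\lambda_n\sqrt{n+1}}+\frac{G^2\lambda_n}2.\tag{9}$$

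**Remark 6 (Idea Behind Theorem 5).**

(a) The main point is the first estimate in (8): successive differences keep the Krasnosel'skiĭ–Mann rate, however slowly $\lambda_n$ decays.

(b) We add to $\|z_{n+1}-z_n\|^2$ a difference of cost values multiplied by $\lambda_n-\lambda_{n+1}$. A correction of this type appears in the energies of Boţ, Chenchene and Hulett [5, 6]. Here the dissipation controls the *second* differences of $(z_n)$. A discrete interpolation of Landau–Kolmogorov type then closes the estimate using only boundedness of $(z_n)$. This step takes the place of a geometric condition.

(c) Part (c) uses a classical distance argument (cf. [7, 11, 14]). It is included to recover Fact 4 and for use in Section 3.3.

(See Appendix A for the proof.)

### 3.2 Plugging the DRS and LAL Operators into the HSDM

The only additional assumption concerns the original data.

**(A3)** $\max\{\Phi(x),\Psi(x)\}\to\infty$ as $\|x\|\to\infty$.

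Under (A1)–(A3), $\Psi$ is coercive on $\mathcal S_p$, so $\Omega$ is nonempty and bounded.

**Theorem 7 (Main Theorem).** Let $\mathcal X,\mathcal K$ be arbitrary real Hilbert spaces, and assume (A1)–(A3). Run (5)–(6) with any of the three operators, any $\alpha\in(0,1)$, any $z_0$, and $0\le\lambda_n\to0$. Then $(z_n)$ is bounded, and all weak cluster points of $(x_n)$ lie in $\mathcal S_p$. Moreover:

(a) If $\dim(\mathcal X\times\mathcal K)<\infty$ and $\sum_n\lambda_n=\infty$, then $d_\Omega(x_n)\to0$.

(b) If $(\lambda_n)$ is a convex null sequence, then the proximal points $w_n:=w(z_n)$ and the outputs $x_n$ satisfy
$$|F(w_n)-\Phi_\star|+d_V(w_n)+\|\mathcal Qw_n-x_n\|=O\Big(\lambda_n+\frac1{\sqrt n}\Big),\tag{10}$$
$$\Psi(x_n)-\Psi_\star\le O\Big(\lambda_n+\frac1{\sqrt n\,\lambda_n}\Big).\tag{11}$$
If $f$ and $g$ are Lipschitzian on bounded sets, the bound (10) also holds for $\Phi(x_n)-\Phi_\star$.

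(c) If $(\lambda_n)$ is a convex null sequence with $\sqrt n\,\lambda_n\to\infty$, then:

- $\Psi(x_n)\to\Psi_\star$;
- every weak cluster point of $(x_n)$ lies in $\Omega$, so $x_n\rightharpoonup x^\star$ if $\Omega=\{x^\star\}$;
- $\nabla\Psi(x_n)\to\nabla\Psi(x^\star)$ strongly, for every $x^\star\in\Omega$.

**Remark 8 (Idea Behind Theorem 7).** The set $\operatorname{Fix}N$ may be unbounded in both primal and dual directions. By the qualification condition, the unbounded dual directions form a subspace along which the iteration does not move. After removing this subspace, Fact 2 bounds the dual variable and (A3) bounds the primal one. This verifies (H).

(See Appendix B for the proof.)

**Remark 9 (On Assumption (A3)).**

(a) *Theorem 7 contains Fact 4.* In finite dimension, (A3) is equivalent to $\Omega$ being nonempty and bounded. Indeed, $\Omega$ is the zero sublevel set of $\max\{\Phi-\Phi_\star,\Psi-\Psi_\star\}$, and a function in $\Gamma_0(\mathbb R^d)$ with a nonempty bounded sublevel set is coercive [3, Chapter 11]. Boundedness of $\operatorname{Fix}N$ is a stronger requirement, by Fact 3.

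(b) *In infinite dimension, boundedness of $\operatorname{Fix}N$ cannot replace (A3).* Take $\mathcal X=\ell^2$, $f(x)=\sum_jx_j^2/j$, $g=0$, $A=0$ and $\Psi=\langle c,\cdot\rangle$. The Type-I operator has $\operatorname{Fix}N=\{0\}$. From $z_0=0$ we get $x_n=-\sum_{i<n}\lambda_iT^{n-i}c$, where $T$ acts diagonally on $\mathcal X$ with eigenvalues tending to $1$. The map $c\mapsto x_n$ therefore has norm $\sum_{i<n}\lambda_i$. If $\sum_n\lambda_n=\infty$, the uniform boundedness principle gives $c$ for which $(x_n)$ is unbounded.

(c) *Assumption (A3) does not imply the Attouch–Czarnecki condition.* For $\partial\Phi$, the version in [4] requires
$$\sum_n\ \sup_{y,\ u\in\partial\Phi(y)}\langle y-x^\star,\lambda_nq-u\rangle<\infty$$
for normal vectors $q$ to $\mathcal S_p$ at $x^\star$. On $\ell^2$, the function $\Phi(x)=\iota_{\overline B(0,1)}(x)+\sum_j2^{-j}x_j^2$ satisfies (A3) with any $\Psi$. For $q=(1/j)_j$, the $n$th term is at least $\sup_j(\lambda_n/j-2^{1-j})$, which is of order $\lambda_n/\log(1/\lambda_n)$. The series diverges for $\lambda_n=(n+1)^{-\gamma}$ and every $\gamma\in(0,1]$.

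### 3.3 Necessity of the Step Size Condition

**Theorem 10 (Sharpness).** Let $\alpha\in(0,1)$, and let $(\lambda_n)$ be nonincreasing with $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. There is an instance of (2) on separable Hilbert spaces that satisfies (A1)–(A3), with $\Psi$ linear and $\Omega=\{0\}$, whose Type-I operator has a bounded fixed point set. The instance can be chosen so that the Type-I algorithm started at $z_0=0$ behaves as follows.

(a) If $\liminf\sqrt n\,\lambda_n<\infty$, then $\limsup\Psi(x_n)>\Psi_\star$, and $(x_n)$ has a weak cluster point outside $\Omega$.

(b) If $\lambda_n=\lambda_0(n+1)^{-\gamma}$ with $1/4<\gamma<1/2$, then $\limsup\sqrt n\,\lambda_n(\Psi(x_n)-\Psi_\star)>0$.

**Remark 11 (Idea Behind Theorem 10).** A shift is a product of two reflections, so it can be embedded in a DRS operator. Its averaged powers are binomial convolutions, which are familiar from the rate theory of Krasnosel'skiĭ–Mann iterations (cf. [2]).

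An arbitrarily small change of $\Psi$ launches a wave of width of order $k$, which keeps its shape for about $k^2$ steps. At that time it reaches a constraint and pushes the second stage cost upward by order $1/k$ per step, for $k$ steps. If $\lambda_{k^2}=O(1/k)$, the gradient step cannot compensate. Baire's theorem then gives a single $\Psi$ for which this happens infinitely often.

(See Appendix C for the proof.)

**Corollary 12 (Exact Threshold).** Fix $\alpha\in(0,1)$ and a convex null sequence $(\lambda_n)$. For the Type-I algorithm, the following are equivalent.

(i) $\sqrt n\,\lambda_n\to\infty$.

(ii) $\Psi(x_n)\to\Psi_\star$ for every instance satisfying (A1)–(A3) and every $z_0$.

(iii) All weak cluster points of $(x_n)$ lie in $\Omega$, for every such instance and every $z_0$.

*Proof.* If $\sum_n\lambda_n=\infty$, combine Theorems 7(c) and 10(a). Otherwise (i) fails. In that case take $\mathcal X=\mathcal K=\mathbb R$, $A=0$, $g=0$, $\Psi(x)=x$, $f=\iota_{[0,s]}$ with $s>\sum_n\lambda_n$, and $z_0=(s,0)$. Then $x_n\to s-\sum_n\lambda_n>0$, so (ii) and (iii) fail too. ∎

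A nonincreasing sequence in $\ell^2_+$ satisfies $\sqrt n\,\lambda_n\to0$. Hence, for *every* nonincreasing step sequence allowed in Fact 4, the Type-I statement becomes false once finite dimensionality is dropped.

## 4 Application to Hierarchical Enhancement of Support Vector Machine

Let $\mathcal F$ be a Hilbert feature space. Let $(\varphi_i,y_i)\in\mathcal F\times\{-1,1\}$, $i=1,\dots,m$, be data in which both labels occur. The classifier proposed in [17, Section 4] solves (2) on $\mathcal F\times\mathbb R$ with

$$\Phi(\mathbf w,b)=\sum_{i=1}^m\max\{0,1-y_i(\langle\mathbf w,\varphi_i\rangle-b)\},\qquad\Psi(\mathbf w,b)=\tfrac12\|\mathbf w\|^2 .$$

Here $\mathcal S_p$ is unbounded whenever the data are separable or $\dim\mathcal F=\infty$. An auxiliary ball constraint is used in [17] to obtain a bounded fixed point set.

Theorem 7 needs no such modification. Take $f=0$ and let $g$ be the sum of the hinge functions on $\mathbb R^m$. This function is finite, nonnegative and polyhedral, so it attains its minimum on $\operatorname{ran}A$, and (A1) holds. A bound on $\Psi$ bounds $\mathbf w$, and a bound on $\Phi$ then bounds $b$ because both labels occur. Thus (A3) holds.

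With $\lambda_n=\lambda_0(n+1)^{-1/4}$, each of the three algorithms therefore gives

$$\Phi(\mathbf w_n,b_n)-\Phi_\star=O(n^{-1/4}),\qquad\|\mathbf w_n\|^2\le\|\mathbf w^\star\|^2+O(n^{-1/4}),\qquad\|\mathbf w_n-\mathbf w^\star\|\to0,$$

where $\mathbf w^\star$ is the unique optimal weight vector.

## 5 Concluding Remarks

Without strong convexity, the admissible step sizes for the HSDM depend on the dimension. Divergence of $\sum_n\lambda_n$ suffices for null sequences in finite dimension. In general Hilbert spaces, the exact condition among convex null sequences is $\sqrt n\,\lambda_n\to\infty$.

These results have several limits. Necessity is proved for the Type-I operator only, and sufficiency in infinite dimension uses convexity of the step sequence. The rate (11) is one-sided, since $x_n$ need not lie in $\mathcal S_p$. When $\Omega$ is not a singleton, we do not claim that the whole sequence converges. When its geometric condition holds, the accelerated method of [6] gives such convergence and faster rates.

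## Appendices

Auxiliary notation is local to each appendix.

### A: Proof of Theorem 5

Put $T_\lambda:=(\mathrm I-\lambda\nabla\Theta)\circ T$. Fact 1(a) and convexity give, for $q\in\Omega_T$,

$$\|T_\lambda z-q\|^2\le\|z-q\|^2-\beta\|z-Tz\|^2-2\lambda(\Theta(Tz)-\Theta_\star)+\lambda^2\|\nabla\Theta(Tz)\|^2.\tag{A.1}$$

**(a)** We may assume $\mathcal H\ne\{0\}$. Fix $R>R_0+\|p\|$, and let $G_R$ bound $\|\nabla\Theta\|$ on $\overline B(p,R)$. By (H), there is $\eta>0$ such that
$$\|z-p\|=R\ \text{ and }\ \|z-Tz\|\le\eta\quad\Longrightarrow\quad\Theta(Tz)\ge\Theta_\star+\eta .$$
Hence, uniformly on the sphere $\|z-p\|=R$ and for all small $\lambda\ge0$,
$$\|T_\lambda z-p\|^2\le R^2+\max\{-2\lambda\eta,\ -\beta\eta^2+2\lambda G_RR\}+\lambda^2G_R^2\le R^2 .$$

For small $\lambda$, the map $T_\lambda$ is also nonexpansive. Comparing an arbitrary $z$ with a nearest point of the sphere yields
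$$\|T_\lambda z-p\|\le R+\big|\|z-p\|-R\big|\le\max\{2R,\|z-p\|\}.$$
Since $\lambda_n\to0$, the sequence $(z_n)$ is bounded.

**(b)** For any $u$, the numbers $\|T^iu-T^{i+1}u\|$ are nonincreasing, and their squares sum to at most $\|u-p\|^2/\beta$. Thus $\|T^ju-T^{j+1}u\|\le\|u-p\|/\sqrt{\beta(j+1)}$. Also,
$$\|z_n-T^jz_{n-j}\|\le G\sum_{i=n-j}^{n-1}\lambda_i .$$
Since $\mathrm I-T$ is $2$-Lipschitzian, (7) follows. Now let $n\to\infty$ and then $j\to\infty$.

**(c)** Put $d_n:=d_{\Omega_T}(z_n)$ and fix $\varepsilon>0$. By compactness and (b), there is $\eta>0$ such that, for large $n$, $d_n\ge\varepsilon$ implies $\Theta(Tz_n)\ge\Theta_\star+\eta$. By (A.1), for large $n$,
$$d_n\ge\varepsilon\quad\Longrightarrow\quad d_{n+1}^2\le d_n^2-\eta\lambda_n .$$
Since $\sum_n\lambda_n=\infty$, we have $d_n<\varepsilon$ infinitely often. We also have $d_{n+1}\le d_n+G\lambda_n$ for all $n$. Together these facts give $\limsup d_n\le\varepsilon$.

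**(d)** Write
$$v_n:=z_{n+1}-z_n,\quad u_n:=Tz_{n+1}-Tz_n,\quad\theta_n:=\Theta(Tz_n),\quad\nabla_n:=\nabla\Theta(Tz_n),\quad\delta_n:=\lambda_n-\lambda_{n+1}.$$
The $\delta_n$ are nonnegative and nonincreasing, so $(n+1)\delta_n\le\lambda_0$.

*Step 1: a decreasing energy.* We have $v_{n+1}=u_n-q_n$, where $q_n:=\lambda_{n+1}(\nabla_{n+1}-\nabla_n)-\delta_n\nabla_n$. Use Fact 1(b), the bound $1/L\ge2\lambda_{n+1}$, and the convexity inequality $\langle\nabla_n,u_n\rangle\le\theta_{n+1}-\theta_n$. They give

$$\begin{aligned}\langle u_n,q_n\rangle&\ge2\lambda_{n+1}^2\|\nabla_{n+1}-\nabla_n\|^2-\delta_n(\theta_{n+1}-\theta_n)\\&\ge\|q_n\|^2-2G^2\delta_n^2-\delta_n(\theta_{n+1}-\theta_n).\end{aligned}$$

Put $h_n:=2(\sup_i\theta_i-\theta_n)+4G^2\lambda_n$. Since $\theta_i-\theta_n\le\langle\nabla_i,Tz_i-Tz_n\rangle\le GD$, we have
$$0\le h_n\le H:=2GD+4G^2\lambda_0 .$$
Expanding $\|u_n-q_n\|^2$ and applying Fact 1(a) to $\|u_n\|^2$, we obtain
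$$\|v_{n+1}\|^2\le\|v_n\|^2-\beta\|v_n-u_n\|^2-\|u_n-v_{n+1}\|^2+\delta_n(h_n-h_{n+1}).$$

Now $\beta s^2+t^2\ge(1-\alpha)(s+t)^2$ for all real $s,t$, and $\delta_{n+1}h_{n+1}\le\delta_nh_{n+1}$. So $E_n:=\|v_n\|^2+\delta_nh_n$ satisfies

$$E_{n+1}+(1-\alpha)\|v_{n+1}-v_n\|^2\le E_n.\tag{A.2}$$

*Step 2: interpolation.* Fix $n$ and put
$$X:=\sum_{k=0}^n(k+1)\|v_k\|^2,\qquad Y:=\sum_{k=0}^n(k+1)E_k\le X+H\lambda_0(n+1).$$
Multiply (A.2) at index $k$ by $(k+1)^2$ and sum over $k<n$. This gives

$$(n+1)^2E_n+(1-\alpha)\sum_{k=1}^nk^2\|v_k-v_{k-1}\|^2\le\sum_{k=0}^n(2k+1)E_k\le2Y.\tag{A.3}$$

Since $z_{n+1}-z_k=\sum_{j=k}^nv_j$, summation by parts (with $v_{-1}:=0$) gives
$$X=\sum_{k=0}^n\big\langle v_k+k(v_k-v_{k-1}),\,z_{n+1}-z_k\big\rangle .$$
By the Cauchy–Schwarz inequality, (A.3), and $(1+\sqrt2)^2<6$,
$$X\le D\sqrt{n+1}\Big(\sqrt Y+\sqrt{\tfrac{2Y}{1-\alpha}}\Big)\le\frac Y2+\frac{3D^2(n+1)}{1-\alpha}.$$
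Therefore $2Y\le C_0^2(n+1)$, and (A.3) yields $\|v_n\|^2\le E_n\le C_0^2/(n+1)$.

The second bound in (8) follows from $z_n-Tz_n=-v_n-\lambda_n\nabla_n$. Finally, (A.1) gives
$$2\lambda_n(\theta_n-\Theta_\star)\le\|z_n-p\|^2-\|z_{n+1}-p\|^2+G^2\lambda_n^2\le2D\|v_n\|+G^2\lambda_n^2,$$
which proves (9). ∎

### B: Proof of Theorem 7

*Step 1: common coordinates.* For a DRS operator, put $B:=P_{V^\perp}:\mathcal W\to V^\perp$, and identify $z$ isometrically with $(a,\xi):=(P_Vz,-P_{V^\perp}z)\in V\times V^\perp$. Then $w=w(z)$ and $\Xi z$ are given by the formulas in (4). Moreover $Nz=(2P_Vw-a,\ \xi-2Bw)$ and $\|z-Nz\|=2\|a-w\|$.

In all three cases, $B$ is surjective, $\|B\|\le1$ and $\ker B=V$. The map $\mathcal Q|_V$ is an isomorphism onto $\mathcal X$, and $F=\Phi\circ\mathcal Q$ on $V$. With $r:=\|z-Nz\|$, we have

$$\|a-w\|\le r,\qquad\|Bw\|\le r.\tag{B.1}$$

The definition of $w$ gives $B^*\xi+(a-w-B^*Ba)\in\partial F(w)$, and the term in parentheses has norm at most $3r$. Hence, for every $w'\in\mathcal W$,

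$$F(w')\ge F(w)+\langle\xi,Bw'\rangle-r(\|\xi\|+3\|w'-w\|).\tag{B.2}$$

Let $(\bar a,\bar\xi)\in\operatorname{Fix}N$. Then $\bar a\in V$ and $F(\bar a)=\Phi_\star$, by (B.1) and Fact 3. Apply (B.2) at $z$ with $w'=\bar a$, and at the fixed point with $w'=w$. We obtain

$$-r\|\bar\xi\|\le F(w)-\Phi_\star\le r(\|\xi\|+3\|\bar a-w\|).\tag{B.3}$$

*Step 2: removing the free dual directions.* We claim that $\mathcal M:=\operatorname{cone}(B\operatorname{dom}F)$ is a closed subspace. Put $\Delta:=\operatorname{dom}g-A\operatorname{dom}f$. Since $\check A\operatorname{dom}F=-\Delta$, the claim for the LAL operator follows from (A1).

For Type-I let $\tilde B:=\check A$. For Type-II let $\tilde B(x^{(1)},\dots,x^{(m+1)}):=(x^{(i)}-x^{(m+1)})_{i\le m}$; then $\tilde B\operatorname{dom}F$ is the preimage of $\Delta$ under $(u_i)_i\mapsto(A_iu_i)_i$. In both cases $\operatorname{cone}(\tilde B\operatorname{dom}F)$ is a closed subspace. Since $\tilde B$ is surjective with kernel $V$, we have $B=(\tilde B|_{V^\perp})^{-1}\tilde B$, and the claim follows.

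If $\xi'\perp\mathcal M$, then $B^*\xi'\perp\operatorname{dom}F$. Thus translation by $(0,\xi')$ leaves $w$ and $\Xi$ unchanged, and commutes with $N$ and with the iteration. We may therefore work in the invariant closed subspace
$$\mathcal H_0:=\{(a,\xi)\in\mathcal H:\xi\in\mathcal M\}.$$
There we still have $\Xi(\operatorname{Fix}T)=\mathcal S_p$, so $\Xi(\Omega_T)=\Omega\neq\varnothing$ and $\Theta_\star=\Psi_\star$.

*Step 3: condition (H) on $\mathcal H_0$.* Apply Fact 2 to the epigraph of $F$ and the map $(w,t)\mapsto Bw$. There are $\rho,K>0$ such that every $e\in\mathcal M$ with $\|e\|\le\rho$ can be written as
$$e=Bw^e\quad\text{with}\quad\|w^e\|\le K,\quad F(w^e)\le K .$$

Let $(a_k,\xi_k)\in\mathcal H_0$ be a sequence as in (H), with proximal points $w_k$. By (B.3), $F(w_k)\to\Phi_\star$. When $\xi_k\ne0$, use (B.2) with $w'=w^e$ and $e=\rho\xi_k/\|\xi_k\|$. This gives
$$\limsup\|\xi_k\|\le(K-\Phi_\star)/\rho .$$

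For large $k$, the vector $e_k:=-Bw_k\in\mathcal M$ has norm at most $\rho$, and $\hat w_k:=(w_k+w^{e_k})/2$ belongs to $V$. By convexity and (B.1),
$$\limsup\Phi(\mathcal Q\hat w_k)\le\tfrac12(\Phi_\star+K),\qquad\limsup\Psi(\mathcal Q\hat w_k)\le\tfrac12\Big(\Psi_\star+\sup_{\|x\|\le K}\Psi(x)\Big).$$
Now (A3) bounds $\limsup\|\hat w_k\|$, and hence $\limsup\|a_k\|$, by a constant independent of the sequence. This proves (H).

*Step 4: conclusion.* Theorem 5(a)(b) and Fact 1(a) show that $(z_n)$ is bounded and that the weak cluster points of $(x_n)$ lie in $\mathcal S_p$. Part (a) follows from Theorem 5(c).

For (b), discard finitely many steps so that Theorem 5(d) applies. Then (11) is (9). Estimate (10) follows from (8), (B.1) and (B.3), because surjectivity of $B$ gives $d_V(w)=O(\|Bw\|)$. In the Lipschitzian case, compare $F(w_n)$ with $F(P_Vw_n)=\Phi(\mathcal QP_Vw_n)$, and the latter with $\Phi(x_n)$.

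For (c), (11) gives $\limsup\Psi(x_n)\le\Psi_\star$. Since $(x_n)$ is bounded with weak cluster points in $\mathcal S_p$, weak lower semicontinuity of $\Psi$ gives the first two assertions.

For $x^\star\in\Omega$ we have $\langle\nabla\Psi(x^\star),x-x^\star\rangle\ge0$ on $\mathcal S_p$, and so $\liminf\langle\nabla\Psi(x^\star),x_n-x^\star\rangle\ge0$. The first inequality of Fact 1(b), applied to $\Psi$, now yields $\nabla\Psi(x_n)\to\nabla\Psi(x^\star)$. ∎

### C: Proof of Theorem 10

Fix an integer $M$ with $e^{M-4}\ge12/\alpha$, and put
$$K:=\frac{24M}\alpha,\qquad\varrho:=\frac{6KM}\alpha,\qquad\delta:=\frac{\alpha^2}{288e^4},\qquad\Lambda_n:=\sum_{j<n}\lambda_j .$$

**Step 1: building blocks.** For each integer $k\ge3/\alpha$, let $\omega_k:=\max\{\lambda_{k^2},1/k\}$. Suppressing the index $k$, let
$$m:=Mk,\qquad j_0:=\lfloor\alpha k^2\rfloor-2k\ge k,\qquad\ell:=j_0+2m,\qquad h:=2k^2+4m .$$
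Let $\mathcal K_k$ be the Euclidean space of real functions with zero sum on $\mathbb Z/(2h+1)\mathbb Z=\{-h,\dots,h\}$. On $\mathcal K:=\bigoplus_k\mathcal K_k$, define blockwise
$$(Su)(j):=u(j-1),\qquad\check u(j):=u(-j),\qquad(R_\pm u)(j):=u(\pm1-j).$$
The maps $R_\pm$ are the reflections in the subspaces $W_\pm:=\operatorname{Fix}R_\pm$. Since $R_+R_-=S^2$ and each cycle has odd length,

$$W_+\cap W_-=W_+^\perp\cap W_-^\perp=\{0\}.\tag{C.1}$$

Put $N_0(u,v):=(R_+v,R_-u)$ and $Ju:=(u,\check u)$. Then $N_0$ is orthogonal and $N_0J=JS$.

Define unit vectors of $\mathcal K_k$ by
$$\psi_k:=\frac{\mathbf 1_{\{m<|j|\le2m\}}-\mathbf 1_{\{0<|j|\le m\}}}{\sqrt{4m}},\qquad d_k:=\frac{\mathbf 1_{[-\ell-m,\,-\ell-1]}-\mathbf 1_{[\ell+2,\,\ell+m+1]}}{\sqrt{2m}},$$
and let $b_k(j):=\sum_{i=-h}^j\psi_k(i)$. The function $\psi_k$ is even with zero sum, so $b_k(-1-j)=-b_k(j)$. Also, $b_k$ is supported in $[-2m,2m-1]$ and $|b_k|\le m/\sqrt{4m}$. Consequently,

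$$\psi_k=b_k-Sb_k,\quad\|b_k\|\le m,\quad b_k\perp W_-,\quad Sb_k\perp W_+,\quad d_k\perp W_+,\quad d_k\perp Sb_k,\quad d_k\perp\check b_k.\tag{C.2}$$

**Step 2: the instances.** Let $\mathcal X:=\mathbb R\times\mathcal K$ and $A(\theta,u):=u$. Consider the closed convex cone
$$C:=\{(\theta,u):\ \theta\ge0,\ \ u_k\in W_++[-\omega_k\theta,\omega_k\theta]\,d_k\ \text{ for all }k\}.$$
For $c\in\mathcal C:=\overline{\operatorname{span}}\{\psi_k\}$, put
$$f:=\iota_{C\cap\overline B(0,\varrho)},\qquad g:=\varrho\,d_{W_-},\qquad\Psi_c(\theta,u):=\theta+2\langle c,u\rangle .$$
Assumptions (A1)–(A3) hold, because $\Phi(0)=0=\min\Phi$, $g$ is finite and $\operatorname{dom}f$ is bounded.

We have $\mathcal S_p=\{(\theta,u)\in\operatorname{dom}f:u\in W_-\}$. By (C.2), $\langle\psi_k,u\rangle=0$ on this set, so $\Psi_c=\theta$ there. By (C.1), $\Omega=\{0\}$ and $\Psi_\star=0$.

Write $z=(\tau,u,v)\in\mathbb R\times\mathcal K\times\mathcal K$. The reflection $2P_V-\mathrm I$ exchanges $u$ and $v$. Thus $\Xi z=(\tau,(u+v)/2)$, and $\Theta_c:=\Psi_c\circ\Xi$ has the constant gradient $(1,Jc)$.

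At a fixed point of $N$ we have $\operatorname{prox}_f(\tau,v)=\Xi z$ and $\operatorname{prox}_g(u)=(u+v)/2$. Hence $\|\Xi z\|\le\varrho$ and, since $g$ is $\varrho$-Lipschitzian, $\|u-v\|\le2\varrho$. So $\operatorname{Fix}N$ is bounded.

If in addition $\Xi z=0$, these relations give $v=-u$, $v\perp W_+$ and $u\perp W_-$, so $z=0$. Therefore $\Omega_T=\{0\}$.

**Step 3: the operator on the ball $\|z\|\le\varrho$.** On this ball, $\operatorname{prox}_g(u)=P_{W_-}u$ and
$$\operatorname{prox}_f(\tau,v)=P_C(\tau,v)=\Big(\theta,\ P_{W_+}v+\sum_kt^{(k)}d_k\Big).$$
Here $s^{(k)}:=\langle v,d_k\rangle$, and $(\theta,(t^{(k)})_k)$ minimizes $(\theta-\tau)^2+\sum_k(t^{(k)}-s^{(k)})^2$ subject to $|t^{(k)}|\le\omega_k\theta$. It follows that

$$Nz=\Big(2\theta-\tau,\ N_0(u,v)+2\sum_kt^{(k)}(d_k,0)\Big),\tag{C.3}$$

$$0\le\theta\le\varrho,\qquad|t^{(k)}|\le\omega_k\theta,\qquad t^{(k)}(s^{(k)}-t^{(k)})\ge0,\qquad\theta-\tau\ge\omega_k|s^{(k)}-t^{(k)}|.\tag{C.4}$$

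The third relation holds because $t^{(k)}$ is the projection of $s^{(k)}$ onto a symmetric interval. For the fourth, test the polar vector $(\tau,v)-P_C(\tau,v)$ against $(1,\pm\omega_kd_k)\in C$.

For a finite sum $c=\sum_ic_i\psi_i$, put $b_c:=\sum_ic_ib_i$. By (C.2), (C.3) and $JSb_c=N_0Jb_c$,
$$\langle Jc,(u,v)\rangle=-\langle(0,JSb_c),\,z-Nz\rangle .$$
Also $|\theta-\tau|\le\|z-Nz\|/2$. Hence there is a constant $C_c$ such that

$$\Theta_c(Tz)\ge\theta-C_c\|z-Tz\|\qquad(\|z\|\le\varrho).\tag{C.5}$$

**Step 4: a perturbed orbit that stays in the ball.** Denote by $z_n(c)$ the orbit of (5) for $\Theta_c$ starting at $0$. Fix a finite sum $c$.

The functions $f$ and $g$ are invariant under a sign change of any single block, so their proximity operators map zero blocks to zero blocks. Thus $z_n(c)$ evolves in a finite dimensional invariant subspace. It is bounded by Theorem 7, and Theorem 5(c) gives $z_n(c)\to0$. Choose $n_0$ such that
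$$\|z_n(c)\|\le\tfrac14\quad\text{and}\quad\lambda_n\le\min\{\alpha,\tfrac12\}\qquad(n\ge n_0).$$

From now on, $k$ is sufficiently large, depending on $c$. In particular, $k>n_0$ and $c$ has no component in $\mathcal K_k$. Put
$$\varepsilon_k:=K/\Lambda_k\to0,\qquad c':=c+\varepsilon_k\psi_k,\qquad z_n:=z_n(c').$$
Nonexpansiveness gives $\|z_n-z_n(c)\|\le\sqrt2\,\varepsilon_k\Lambda_n$. Therefore $\|z_{n_0}\|\le1/2$, and $\|z_n\|\le2K$ for $n_0\le n\le k$.

Let $\zeta:=-\alpha^{-1}(\frac12,Jb_{c'})$. Since $k\lambda_k\le\Lambda_k$ and $\|b_k\|\le Mk$,
$$\lambda_k\|\zeta\|\le\sqrt2\,KM/\alpha+o(1)\le2KM/\alpha .$$
For $0\le\lambda\le\lambda_k$, the point $\lambda\zeta$ lies in the ball. It has $\tau\le0$ and all $s^{(i)}=0$, so $\theta=0$ and all $t^{(i)}=0$ there. Then (C.2) and (C.3) give
$$T(\lambda\zeta)-\lambda(1,Jc')=\lambda\zeta .$$
Thus $\|z_{n+1}-\lambda_n\zeta\|\le\|z_n-\lambda_n\zeta\|$ for $n\ge k$, and $\|z_n-\lambda_n\zeta\|+\lambda_n\|\zeta\|$ is nonincreasing for $n\geq k$. We conclude that

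$$\|z_n\|\le2K+4KM/\alpha\le\varrho\qquad(n\ge n_0).\tag{C.6}$$

Let $\tau_n,\theta_n,s_n,t_n$ denote the values of $\tau,\theta,s^{(k)},t^{(k)}$ at $z_n$. Let $\mathbf u_n\in\mathcal K_k\times\mathcal K_k$ be the $k$th block of $z_n$. For $n\ge n_0$,

$$\tau_{n+1}=\tau_n+2\alpha(\theta_n-\tau_n)-\lambda_n,\tag{C.7}$$

$$\mathbf u_{n+1}=(1-\alpha)\mathbf u_n+\alpha\big(N_0\mathbf u_n+2t_n(d_k,0)\big)-\lambda_n\varepsilon_kJ\psi_k.\tag{C.8}$$

Since $\theta_n\ge\max\{\tau_n,0\}$, the bound $\tau_n\ge-\frac12$ implies $\tau_{n+1}\ge\min\{0,\alpha-\frac12\}-\lambda_n\ge-\frac12$. By induction,

$$\tau_n\ge-\tfrac12\qquad(n\ge n_0).\tag{C.9}$$

**Step 5: the free wave.** Put $U:=(1-\alpha)\mathrm I+\alpha S$. The solution of (C.8) with all $t_n$ replaced by $0$, starting from $0$ at time $0$, is
$$\bar{\mathbf u}_n=-\varepsilon_k\sum_{j<n}\lambda_jJU^{n-1-j}\psi_k .$$
We claim that $\bar s_n:=\langle\bar{\mathbf u}_n,(0,d_k)\rangle$ satisfies

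$$|\bar s_n|\le\frac{18}{\alpha^2}e^{(\alpha n-j_0)/k}\quad(n\le k^2+k),\qquad|\bar s_n|\ge\frac4\alpha\quad(k^2\le n\le k^2+k).\tag{C.10}$$

For integers $0\le y\le k^2+k$, the support of $S^y\psi_k$ does not wrap around the cycle and misses the negative part of $\check d_k$. Extend $\psi_k$ by zero from $[-2m,2m]$ to $\mathbb Z$. Then
$$\langle S^y\psi_k,\check d_k\rangle=\frac{\phi(y-j_0)}{\sqrt8\,m},\qquad\phi(x):=\sqrt{4m}\sum_{i=1}^m\psi_k(2m+i-x).$$
We have $\phi(x)=x_+:=\max\{x,0\}$ for $x\le m$. Moreover $|\phi|\le m$ and $|\phi(x+1)-\phi(x)|\le2$. Hence

$$|\phi(x)|\le x_+,\qquad\phi(x)\ge x_+-3(x-m)_+.\tag{C.11}$$

Let $Z_i$ be a binomial random variable with parameters $(i,\alpha)$, so that $U^i=\mathbb E\,S^{Z_i}$. For $n\le k^2+k$,

$$-\bar s_n=\frac\kappa{k\Lambda_k}\sum_{j<n}\lambda_j\,\mathbb E\,\phi(Z_{n-1-j}-j_0),\qquad\kappa:=\frac K{\sqrt8\,M}\in\Big[\frac8\alpha,\frac9\alpha\Big].\tag{C.12}$$

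Hoeffding's lemma gives $\mathbb Ee^{Z_i/k}\le e^{\alpha i/k+i/(8k^2)}$. Since $x_+\le ke^{x/k-1}$, we obtain $\mathbb E(Z_i-y)_+\le ke^{(\alpha i-y)/k}$ for $i\le k^2+k$. Monotonicity of $(\lambda_j)$ gives $\sum_j\lambda_je^{-\alpha j/k}\le\Lambda_k/(1-e^{-\alpha})\le2\Lambda_k/\alpha$. Therefore

$$\frac1{k\Lambda_k}\sum_{j<n}\lambda_j\,\mathbb E(Z_{n-1-j}-y)_+\le\frac2\alpha e^{(\alpha n-y)/k}.\tag{C.13}$$

Taking $y=j_0$ proves the first part of (C.10).

Now let $k^2\le n\le k^2+k$, so that $\alpha n-j_0\le4k$. For $j<k$, Jensen's inequality gives
$$\mathbb E(Z_{n-1-j}-j_0)_+\ge\alpha(k^2-k)-j_0\ge k .$$
Combining this with (C.11), (C.12), and (C.13) for $y=j_0+m$, we get
$$-\bar s_n\ge\kappa\Big(1-\frac6\alpha e^{4-M}\Big)\ge\frac\kappa2\ge\frac4\alpha .$$
This proves (C.10). Summing its first part also gives

$$\sum_{n\le k^2+k}|\bar s_n|\le\frac{36e^4k}{\alpha^3},\qquad\sum_{n<k^2/2}|\bar s_n|\to0\quad(k\to\infty).\tag{C.14}$$

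**Step 6: an excursion.** We claim that, for every large $k$,

$$\theta_n\ge\frac\delta{k\omega_k}\quad\text{for some }n=n(k)\in[k^2/2,\ k^2+k].\tag{C.15}$$

Put $\mathbf e_n:=\mathbf u_n-\bar{\mathbf u}_n$. Since $R_+d_k=-d_k$, we have $\langle N_0\mathbf e_n,(d_k,0)\rangle=\bar s_n-s_n$. By (C.4),
$$\|N_0\mathbf e_n+2t_n(d_k,0)\|^2=\|\mathbf e_n\|^2+4t_n\bar s_n-4t_n(s_n-t_n)\le\|\mathbf e_n\|^2+4\omega_k\theta_n|\bar s_n| .$$
Together with (C.8) and convexity of the squared norm, this yields
$$\|\mathbf e_{n+1}\|^2\le\|\mathbf e_n\|^2+4\alpha\omega_k\theta_n|\bar s_n|\qquad(n\ge n_0).$$

Suppose that (C.15) fails. We have $\|\mathbf e_{n_0}\|\le2\sqrt2\,\varepsilon_k\Lambda_{n_0}\to0$, and $\theta_n\le\varrho$ for $n_0\le n<k^2/2$. By (C.14), for $n_0\le n\le k^2+k$,
$$\|\mathbf e_n\|^2\le o(1)+\frac{4\alpha\delta}k\cdot\frac{36e^4k}{\alpha^3}=\frac12+o(1)\le1 .$$

For $k^2\le n\le k^2+k$, we also have $|t_n|\le\delta/k\le1$. Thus (C.10) gives $|s_n-t_n|\ge4/\alpha-2\ge2/\alpha$. By (C.4) and (C.7),
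$$\tau_{n+1}-\tau_n\ge4\omega_k-\lambda_n\ge3\omega_k\ge3/k .$$
With (C.9), we obtain $\tau_{k^2+k}\ge5/2$. But $\tau_{k^2+k}\le\theta_{k^2+k}<\delta<1$. This contradiction proves (C.15).

**Step 7: infinitely many excursions.** Write $x_n(c):=\Xi Tz_n(c)$. At $n=n(k)$, relations (C.5), (C.6) and (C.15) give

$$\Psi_{c'}(x_n(c'))\ge\frac\delta{k\omega_k}-C_c\|z_n-Tz_n\|-\sqrt2\,\varrho\,\varepsilon_k.\tag{C.16}$$

By Step 4, the constants $D$ and $G$ of Theorem 5 for these orbits are bounded uniformly in $k$.

*Case (a).* Taking $k=\lceil\sqrt n\rceil$ along a subsequence on which $\sqrt n\,\lambda_n$ is bounded, we find $B_0$, independent of $c$, with $k\omega_k\le B_0$ for infinitely many $k$. The last two terms of (C.16) tend to zero, by (7) and $\varepsilon_k\to0$. So the right side exceeds $\delta':=\delta/(2B_0)$ for infinitely many $k$. Put $\pi_n:=1$.

*Case (b).* For large $k$, the number $k\omega_k=k\lambda_{k^2}$ is of order $k^{1-2\gamma}$. The gradient is constant, so (8) applies with any $L>0$ and gives $\|z_n-Tz_n\|=O(k^{-2\gamma})$. Also $\varepsilon_k=O(k^{\gamma-1})$. Since $\gamma>1/4$, both terms are $o(k^{2\gamma-1})$.

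Put $\pi_n:=\sqrt n\,\lambda_n$. Then $\pi_{n(k)}\ge k\omega_k/2$ for large $k$. Hence $\pi_n\Psi_{c'}(x_n(c'))>\delta':=\delta/4$ at $n=n(k)$ for all large $k$.

In either case, consider the sets
$$O_i:=\{c\in\mathcal C:\ \pi_n\Psi_c(x_n(c))>\delta'\text{ for some }n\ge i\}\qquad(i\in\mathbb N).$$
They are open, because each $x_n(c)$ depends continuously on $c$. They are dense, because finite sums $c$ are dense in $\mathcal C$, while $c'\to c$ and $n(k)\to\infty$.

By Baire's theorem, some $c$ belongs to every $O_i$. For this $c$,
$$\limsup_n\pi_n\big(\Psi_c(x_n)-\Psi_\star\big)\ge\delta'>0 .$$
In case (a), boundedness of $(x_n)$ and linearity of $\Psi_c$ also give a weak cluster point $\bar x$ with $\Psi_c(\bar x)\ge\delta'$. Thus $\bar x\notin\Omega$. ∎
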